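# How Many Attribute Categories Does It Take to Cross the Detectability Threshold?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sparse stochastic block model with $n$ nodes, $K$ communities and an observed attribute that has $R$ categories and is independent of the communities. Suppose the model lies at least $\varepsilon$ below the Kesten–Stigum threshold, computed with the attribute taken into account, and its transition probabilities are bounded below. We prove that polynomial estimators need degree at least $n\,\Omega(\varepsilon)^{2R+4}$ to reach a constant correlation with the communities, whatever the sizes of the categories and the connections between them. For $K\ge5$, small $\varepsilon$ and large fixed $R$, we construct models of bounded expected degree in which degree of order $n\,O(\varepsilon)^{2R}$ suffices. Each category is therefore worth a factor $\Theta(\varepsilon^{-2})$ at best, and this is attained. When $R$ may grow, the critical number of categories is $\log n/(2\log(1/\varepsilon))$, up to a factor tending to 1 as $\varepsilon\to0$. With fewer, polynomials of degree $n^{\Omega(1)}$ fail in every such model. With that many, our models admit detection in linear time.

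## 1 Introduction

Node attributes can help community detection even when they are independent of the communities, because they tell us how to weigh the edges. Y. Li [1] proposed a stochastic block model (SBM) for this situation and computed the threshold at which the uninformative fixed point of belief propagation (BP) becomes unstable. This is the Kesten–Stigum threshold of the model. The paper ends with the problem of finding an algorithm that works below it.

Several papers address this problem without attributes. A. Decelle et al. [2] predicted that the threshold is a computational barrier. E. Abbe and C. Sandon [3] and J. Banks et al. [4] crossed it in exponential time. Evidence that such a cost is necessary comes from lower bounds on the degree of polynomial estimators [5], where degree $D$ is a heuristic proxy for time $\exp(\tilde O(D))$. Y. Sohn and A. Wein [6] and B. Chin et al. [7] ruled out degree $n^{c}$ below the threshold. D. Fu et al. [8] reached degree $o(n)$ in the Gaussian spiked model. D. De and D. Kunisky [9] proved lower bounds for testing under inhomogeneous Gaussian noise, with a fixed number of linear-size blocks or with variances bounded below.

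Known structure on the variables can also remove a computational barrier. Spatial coupling does so by spreading information from a seed along a chain of blocks [10, 11], and F. Caltagirone et al. [12] studied the cost of the seed. A. El Alaoui and A. Montanari [13] found a related effect on amenable graphs. These works do not give the number of blocks that an arbitrary structure needs when nothing is revealed and every part of the model is below the threshold.

In this paper we determine this number near the threshold, with hardness measured by polynomial degree. Theorem 1 is a lower bound for all sparse models of [1] with uniform prior, equal degrees across communities and transition probabilities bounded below. It is uniform in the number and sizes of the categories. Already for $R=1$ it improves the degree $n^c$ of [6, 7] to $o(n)$, for a fixed number of equiprobable communities. Theorem 2 is a matching construction for $K\ge5$ and small $\varepsilon$.

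The intuition for the factor $\varepsilon^{-2}$ is as follows. At distance $\varepsilon$ below the threshold, BP needs side information of order $\varepsilon^2$ to leave the uninformative fixed point. Two nearly critical categories can be coupled with strength only $O(\varepsilon)$. If one is $\gamma$ times larger than the other, it then receives side information of order $\varepsilon/\sqrt\gamma$. So a solved category can start one that is about $\varepsilon^{-2}$ times larger. The lower bound shows that no other arrangement does better.

## 2 Model

The nodes are divided into known nonempty categories $V_1,\dots,V_R$ of sizes $n_1,\dots,n_R$. Node $i$ has category $r_i$ and a hidden community $k_i$. The $k_i$ are independent and uniform on $\{1,\dots,K\}$, with $K\ge2$.

For each pair of categories we have a number $p_{ab}=p_{ba}\ge0$ and a doubly stochastic $K\times K$ matrix $\sigma_{ab}=\sigma_{ba}^{T}$. Double stochasticity is the equal-degree condition of [1]. Given the communities, edges appear independently with probabilities
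$$P_{ij}=p_{ij}\,\omega_{ij},\qquad \omega_{ij}=K\sigma_{r_ir_j}(k_i,k_j).$$
Here $p_{ij}$ means $p_{r_ir_j}$, and we use the same convention for other quantities indexed by categories. All parameters are known.

Let $J$ be the all-ones matrix and $T_\lambda=\lambda I+(1-\lambda)J/K$. Put $\lambda_{ab}=\|\sigma_{ab}-J/K\|$, in operator norm, and let $\rho$ be the spectral radius of the $R\times R$ matrix $(n_bp_{ab}\lambda_{ab}^2)$. For symmetric $\sigma_{ab}$, as in our construction, $\lambda_{ab}$ is the second largest modulus of an eigenvalue and $\rho=1$ is the threshold of [1]. (The matrix used there is indexed by edge types and has the same nonzero eigenvalues.) For nonsymmetric $\sigma_{ab}$, our $\lambda_{ab}$ is the second singular value.

For $\varepsilon,\kappa\in(0,1)$ we consider models satisfying
$$\rho\le1-\varepsilon,\qquad \omega_{ij}\ge\kappa,\qquad P_{ij}\le\varepsilon/4 .\tag{1}$$

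Let $\phi(s,t)=K\mathbf 1\{s=t\}-1$. For nodes $u\ne v$ define
$$\mathrm{Corr}_D(u,v)^2=\sup_{\deg f\le D}\frac{\big(E[f\,\phi(k_u,k_v)]\big)^2}{E f^2\;E\phi(k_u,k_v)^2},$$
where $f$ is a polynomial in the entries of the adjacency matrix. Its coefficients may depend on the categories and the parameters. We write $\mathcal C_D$ for the average of this quantity over all pairs.

## 3 Lower bound below the threshold in SBM with node attributes

**Theorem 1.** *There is $C=C(K,\kappa)$ such that every model satisfying (1) has, for all $D\ge1$,*
$$\mathcal C_D\le (C/\varepsilon)^{R+2}\sqrt{D/n}.$$
*If in addition all $p_{ab}\le\Delta/n$, then $\mathcal C_D\le C'(K,\kappa,\varepsilon,\Delta)\sqrt{D/n}$ for every $R$.*

Set
$$\delta=\varepsilon/4,\qquad L=16K^4/\kappa^3,\qquad w_{ab}=\frac{p_{ab}\lambda_{ab}^2}{(1-\delta)^2},\qquad W_{ab}=w_{ab}n_b .$$
The spectral radius of $W$ is at most $1-\varepsilon/2$. Given a positive vector $m\in\mathbb R^R$, call category $a$ and its nodes *frozen* if $m_a\ge L$, and *free* otherwise. Call $m$ a *barrier* if every free $a$ satisfies
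$$m_a\ \ge\ (Wm)_a+L^2m_a^2+\frac{3LD}{\delta}\max_{b\text{ free}}\frac{w_{ab}}{m_b}.\tag{2}$$
This forces $m_a\le L^{-2}$ on free categories. The frozen categories are those whose communities we concede to the estimator.

We first show that a barrier bounds the correlation, and then construct one. The first step uses the duality method of [6], with a certificate indexed by exploration histories as in the Gaussian argument of [8]. Our recursion is different, because the variance of an edge depends on the communities and the bound must be uniform in the categories.

**Lemma 1.** *If $m$ is a barrier, then $\mathrm{Corr}_D(u,v)^2\le m_{u}$.*

*Proof.* We may assume that $u$ is free, and that $f$ is multilinear and involves only pairs with $p_{ij}>0$. For a set $\beta$ of such pairs, let $F_\beta=(\partial_\beta f)(P)$. This is a function of the communities, and it vanishes if $|\beta|>D$. Expanding $f$ around $P$, conditionally on the communities, gives
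$$E[f\phi]=E[\phi F_\emptyset],\qquad Ef^2\ge\sum_\beta(1-\delta)^{|\beta|}E\Big[F_\beta^2\prod_{e\in\beta}P_e\Big],\tag{3}$$
where $\phi=\phi(k_u,k_v)$. Write $E_i$ for the average over $k_i$ alone.

*Step 1: states.* A state consists of a set $\beta$ of pairs, a function $g$ of the communities, and disjoint sets $A$ and $X$ of free nodes, called *active* and *expanded*. The *visited* nodes are $u$, $v$ and the endpoints of $\beta$, and they include $A\cup X$. We maintain three properties:

- (a) $g$ depends only on the communities of visited nodes.
- (b) $E_ig=0$ for each $i\in A$.
- (c) Each $i\in A$ lies in exactly one pair of $\beta$, its *parent pair*, whose other endpoint is in $X$.

The initial state is $\beta=X=\emptyset$, $A=\{u\}$, $g=\phi$. It is the one exception to (c): $u$ has no parent pair, and the factor $\omega_e$ below is then 1.

*Step 2: expansion.* Let $i$ be the smallest active node and $e$ its parent pair. Let $\mathcal N$ be the set of $j\ne i$ with $p_{ij}>0$ and $ij\notin\beta$. For $B\subseteq\mathcal N$ put
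$$\mu_j=p_{ij}-P_{ij},\qquad \mu_B=\prod_{j\in B}\mu_j,\qquad \beta+B=\beta\cup\{ij:j\in B\}.$$
By Taylor's formula, $\sum_B\mu_BF_{\beta+B}$ is the value of $\partial_\beta f$ when $P_{ij}$ is replaced by $p_{ij}$ for all $j\in\mathcal N$. This value does not depend on $k_i$. Hence
$$\sum_{B\subseteq\mathcal N}E[h\,\mu_BF_{\beta+B}]=0\quad\text{whenever }E_ih=0.\tag{4}$$

Apply (4) with $h=g$. For each $j\in\mathcal N$, apply it also with $\beta+\{j\}$ in place of $\beta$ and with $h=g\mu_j-\omega_eE_i[g\mu_j]$. This is allowed because $E_i\omega_e=1$. Subtracting the latter identities from the first gives
$$E[gF_\beta]=\sum_{B\ne\emptyset}E[g_BF_{\beta+B}],\qquad
g_B=(|B|-1)g\mu_B-\omega_e\sum_{j\in B}\mu_{B\setminus j}E_i[g\mu_j].\tag{5}$$

Call $j$ *new* if it is free and not visited. The successor state for $B$ has pair set $\beta+B$ and function $g_B$. Node $i$ moves from $A$ to $X$, the active nodes in $B$ cease to be active, and the new nodes in $B$ become active.

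Properties (a) and (c) persist. So does (b). If $l$ stays active, then $k_l$ enters each term of $g_B$ only through $g$. If $l\in B$ is new, then $k_l$ enters each term only through one factor $\mu_l$, and $E_l\mu_l=0$.

Iterate (5), discarding states with $|\beta|>D$. Each step adds a pair, so the process ends, and
$$E[f\phi]=\sum_HE[g_HF_{\beta_H}].\tag{6}$$
The sum is over *histories* $H=(B_1,B_2,\dots)$ that end with no active node and have $|\beta_H|\le D$. No node is expanded twice in a history.

*Step 3: the size of a state.* Let $\beta^\circ$ be $\beta$ without the parent pairs of active nodes. Define
$$N=E[\Omega g^2],\qquad \Omega=\prod_{e'\in\beta}p_{e'}^{-1}\prod_{e'\in\beta^\circ}\omega_{e'}^{-1}.$$
By (c), $\Omega$ does not depend on the communities of active or unvisited nodes. We claim that the successor has size
$$N_B\le p_{ij}\lambda_{ij}^2\,N\ \text{ if }B=\{j\}\text{ with }j\text{ new},\qquad N_B\le N\prod_{j\in B}Lp_{ij}\lambda_{ij}^2\ \text{ always}.\tag{7}$$

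In the first case $g_B=p_{ij}\omega_e\tilde g$, where
$$\tilde g=\sum_s\big(\sigma_{r_ir_j}(s,k_j)-1/K\big)\,g|_{k_i=s}.$$
Only $e$ joins $\beta^\circ$. Averaging over $k_i$ gives $N_B=p_{ij}E[\Omega\,\omega_e\tilde g^2]=p_{ij}E[\Omega\tilde g^2]$. Since $E_j\tilde g^2\le\lambda_{ij}^2E_ig^2$, the first bound follows.

In general $|\mu_j|\le Kp_{ij}\lambda_{ij}$ and $\omega_e\le K$, so
$$E_ig_B^2\le|B|^2(1+K)^2\,E_ig^2\prod_{j\in B}(Kp_{ij}\lambda_{ij})^2 .$$
At most $2|B|+1\le3|B|$ pairs join $\beta^\circ$, and each costs a factor of at most $1/\kappa$. As $|B|^2(1+K)^2\le(16K^2)^{|B|}$, the second bound follows.

*Step 4: histories with the same pair set.* Call $ij$ a *back pair* if it is added while expanding $i$ and $j$ is already in $X$. A history is determined by $\beta_H$ and its set of back pairs. Indeed, consider an unused pair $ij\in\beta_H$ when $i$ is expanded. If $j\in X$, it must be added now. Otherwise it is added now exactly when it is not a back pair.

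Let $b_H$ be the number of back pairs and $\pi_H=\delta^{b_H}(1-\delta)^{|\beta_H|}$. By the binomial theorem, the $\pi_H$ with a given $\beta_H$ sum to at most 1. At the end of a history $\Omega=\prod_{e\in\beta_H}P_e^{-1}$. Cauchy–Schwarz in (6), followed by (3) and (7), gives
$$(E[f\phi])^2\le Ef^2\sum_H\frac{N_H}{\pi_H(1-\delta)^{|\beta_H|}}\le Ef^2\,E\phi^2\sum_H\mathrm{cost}(H).\tag{8}$$
Here the cost of a history is the product of the costs of its steps. A step costs $w_{ij}$ if $B=\{j\}$ with $j$ new, and $\prod_{j\in B}Lw_{ij}\delta^{-\mathbf 1\{j\in X\}}$ otherwise.

*Step 5: summing the costs.* Let $\Phi(A)=\prod_{l\in A}m_l$, and let $A_B$ be the active set after step $B$. We show that every state with $|\beta|\le D$ and $A\neq\emptyset$ satisfies
$$\sum_{B\neq\emptyset}\mathrm{cost}(B)\,\Phi(A_B)\le\Phi(A).\tag{9}$$
Backward induction then bounds the last sum in (8) by $\Phi(\{u\})=m_u$, proving the lemma.

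Put
$$y_1=\sum_{j\text{ new}}w_{ij}m_j,\qquad y_2=\sum_{j\text{ frozen}}w_{ij},\qquad y_3=\sum_{j\text{ free, visited}}\frac{w_{ij}}{\delta m_j},$$
and $y=L(y_1+y_2+y_3)$. The factor $1/(\delta m_j)\ge1$ covers both the cost of a back pair and the loss of $m_j$ when $j$ ceases to be active. Separating $|B|=1$ from $|B|\ge2$, the left side of (9) is at most
$$\Phi(A\setminus i)\,\big(y_1+Ly_2+Ly_3+e^y-1-y\big).$$
We have $y_1+Ly_2\le(Wm)_{r_i}$, and at most $D+2\le3D$ nodes are visited. So (2) gives $y_1+Ly_2+Ly_3\le m_i-L^2m_i^2$. In particular $y\le Lm_i\le1$, and $e^y-1-y\le y^2\le L^2m_i^2$. This proves (9). ∎

The dependence on $R$ comes from the next lemma. Each category obstructs a barrier only on a range of scales with ratio $O(1/\varepsilon)$, so an unobstructed scale can be found by averaging.

**Lemma 2.** *There is a barrier with $\sqrt{n_a}\,m_a\le48LR\,\varepsilon^{-2}(60L^3/\varepsilon)^R\sqrt D$ for all $a$.*

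*Proof.* The matrix $S_{ab}=\sqrt{n_an_b}\,w_{ab}$ is symmetric and nonnegative, with norm at most $1-\varepsilon/2$. So $\Lambda=(I-S)^{-1}$ is positive definite, and
$$1\le\Lambda_{aa}\le2/\varepsilon,\qquad0\le\Lambda_{ab}\le\sqrt{\Lambda_{aa}\Lambda_{bb}}.$$
Define
$$\nu_a=\sqrt{\frac{n_a}{\Lambda_{aa}}},\quad \chi_a(t)=\min\Big\{\frac{L\nu_a}{t},\frac{2L^2t}{\varepsilon\nu_a}\Big\},\quad h=\frac{3L\sqrt D}{\delta},\quad t_0=2Rh\sqrt{2/\varepsilon}.$$
Direct integration gives
$$\int_0^\infty\min\{1,2\chi_a(t)\}\frac{dt}t=2+\log\frac{8L^3}\varepsilon<\log\frac{60L^3}\varepsilon .$$
Hence some $t\in[t_0,t_0(60L^3/\varepsilon)^R]$ has $\sum_a\min\{1,2\chi_a(t)\}<1$, and therefore $\sum_a\chi_a(t)<1/2$. Fix this $t$ and put
$$q_a=h+\frac{t\chi_a(t)}{\sqrt{\Lambda_{aa}}},\qquad z=\Lambda q,\qquad m_a=\frac{z_a}{\sqrt{n_a}}.$$
Since $\sum_b\sqrt{\Lambda_{bb}}\,q_b\le t_0/2+t/2\le t$, we have
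$$\Lambda_{aa}q_a\le z_a\le t\sqrt{\Lambda_{aa}}.\tag{10}$$
The upper bound gives the stated estimate. It remains to check (2).

If the first term attains the minimum in $\chi_a(t)$, then (10) gives $z_a\ge L\sqrt{n_a}$, and $a$ is frozen. Otherwise
$$\sqrt{n_a}\,\big(m_a-(Wm)_a\big)=q_a=h+\frac{2L^2t^2}{\varepsilon\sqrt{n_a}}\ge h+\sqrt{n_a}\,L^2m_a^2 .$$
Finally, $m_b\ge h/\sqrt{n_b}\ge\sqrt{D/n_b}$ and $w_{ab}\le1/\sqrt{n_an_b}$. So the last term in (2) is at most $h/\sqrt{n_a}$, as required. ∎

*Proof of Theorem 1.* By Lemma 1,
$$\mathcal C_D\le\sum_a\frac{n_a}nm_a\le\sqrt{R/n}\,\max_a\sqrt{n_a}\,m_a.$$
Lemma 2 and $R^{3/2}\le2^R$ give the first claim with $C=120L^3$.

For the second claim assume $\Delta\ge1$, and note that $w_{ab}\le2\Delta/n$. Take $h=6L\Delta\delta^{-1}\sqrt{D/n}$ and $m=2h(I-W)^{-1}\mathbf 1$. The matrix $W$ is self-adjoint for the weights $n_a/n$, so $\sum_an_am_a/n\le4h/\varepsilon$. From $m=2h\mathbf 1+Wm$ we get $2h\le m_a\le10\Delta h/\varepsilon$. The last term in (2) is then at most $h$.

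If $h\le(\varepsilon/(10L\Delta))^2$, then also $L^2m_a^2\le h$, so $m$ is a barrier and $\mathcal C_D\le4h/\varepsilon$. For larger $h$ the claim follows from $\mathcal C_D\le1$. ∎

## 4 Belief propagation

From now on $K\ge5$. We show that side information of order $\varepsilon^2$ is enough to start BP on a tree. The Gaussian limit and the coefficient $K-4$ below are due to A. Sly [14]. We include the computation in the form we need.

Choose $\xi_1,\dots,\xi_K\in\mathbb R^{K-1}$ with $\langle\xi_s,\xi_t\rangle=\phi(s,t)$. A uniformly chosen one, $\xi$, has mean zero and covariance $I$. Let
$$\Gamma(z)=\frac{\sum_s\xi_se^{\langle\xi_s,z\rangle}}{\sum_se^{\langle\xi_s,z\rangle}} .$$
For $z=x\xi+\sqrt xZ$ with $Z$ standard Gaussian, $\Gamma(z)$ is the posterior mean of $\xi$. By symmetry $E[\Gamma(z)\mid\xi]=\Psi(x)\xi$ for a scalar $\Psi(x)$. Therefore $E[\Gamma\Gamma^T]=E[\Gamma\xi^T]=\Psi(x)I$.

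All derivatives of $\Gamma$ are bounded. With $E'$ the average over an independent copy $\xi'$,
$$\Gamma(z)=z+\tfrac12E'[\xi'\langle\xi',z\rangle^2]+\tfrac16E'[\xi'\langle\xi',z\rangle^3]-\tfrac12|z|^2z+\Gamma_4(z)+O(|z|^5),$$
where $\Gamma_4$ is homogeneous of degree 4. Insert this in $\Psi(x)=E\langle\xi,\Gamma(z)\rangle/(K-1)$, and use $E\phi^2=K-1$ and $E\phi^3=(K-1)(K-2)$. Up to $O(x^3)$, the first four terms contribute $x$, $(K-2)x^2/2$, $(K-1)x^2/2$ and $-(K+1)x^2/2$. The fifth contributes $O(x^{5/2})$, because $\Gamma_4(\sqrt xZ)$ is independent of $\xi$. Thus
$$\Psi(x)=x+\frac{K-4}2x^2+O(x^{5/2}).$$
Fix $x_*>0$ such that $\Psi(x)\ge x+x^2/4$ on $[0,x_*]$.

To *round* $z$, output a $t$ maximizing $\langle\xi_t,z\rangle$, with ties broken at random. For $z\sim N(x\xi_s,xI)$, the output is distributed as the maximizer of $\sqrt{Kx}\,\mathbf 1\{t=s\}+Z_t$, with independent standard Gaussians $Z_t$. So the channel from $s$ to $t$ is $T_{\vartheta(x)}$, where $\vartheta$ is increasing and positive for $x>0$. Set
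$$\theta=\vartheta(x_*)/4,\qquad\theta'=\theta/K,\qquad\gamma=\Big(\frac{\theta'^2}{19\,\varepsilon}\Big)^2.\tag{11}$$
The numbers $\theta,\theta'$ depend only on $K$. We take $\varepsilon$ small enough that $\gamma\ge2$, which implies $\varepsilon<1/6$.

For $\lambda>0$ put $d=(1-3\varepsilon)/\lambda^2$ and $d'=\varepsilon/(\lambda^2\sqrt\gamma)$. Consider the following random tree. A node of community $s$ has Poisson$(d)$ children, with communities drawn from $T_\lambda(s,\cdot)$. It also has Poisson$(d')$ observed *marks*, drawn from $T_{\lambda\theta'}(s,\cdot)$. We use the large-degree form of BP:
$$z_i^{0}=0,\qquad z_i^{l+1}=\lambda\theta'\sum_{\text{marks }t\text{ of }i}\xi_t+\lambda\sum_{\text{children }j\text{ of }i}\Gamma(z_j^{l}).\tag{12}$$

**Lemma 3.** *There are $\ell$ and $\lambda\in(0,1/2]$, depending on $K$ and $\varepsilon$, such that rounding $z^\ell$ at the root gives a channel $T_{\vartheta_1}$ with $\vartheta_1\ge3\theta$.*

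*Proof.* Let $x_0=0$ and $x_{l+1}=(1-3\varepsilon)\Psi(x_l)+19\varepsilon^2$. While $x_l\le x_*$,
$$x_{l+1}-x_l\ge x_l^2/8-3\varepsilon x_l+19\varepsilon^2\ge\varepsilon^2 .$$
So $x_\ell\ge x_*$ for some $\ell$.

We claim that, given root community $s$, $z^l$ converges in law to $N(x_l\xi_s,x_lI)$ as $\lambda\to0$. The two sums in (12) are independent compound Poisson vectors with jumps $O(\lambda)$, so it suffices to find their limiting means and covariances. For the marks these are $19\varepsilon^2\xi_s$ and $19\varepsilon^2I$, since $d'\lambda^2\theta'^2=19\varepsilon^2$.

For the children, symmetry gives $E[\Gamma(z_j^l)\mid k_j]=\psi\,\xi_{k_j}$, and $\psi\to\Psi(x_l)$ by induction. The mean of the sum is $d\lambda^2\psi\,\xi_s$. Its covariance is $d\lambda^2E[\Gamma\Gamma^T\mid k_i=s]$, which tends to $(1-3\varepsilon)\Psi(x_l)I$ because the community of a child becomes uniform. This proves the claim.

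By symmetry the rounded output has a channel of the form $T_{\vartheta_1}$, and $\vartheta_1\to\vartheta(x_\ell)\ge4\theta$. Fix $\lambda$ small enough. ∎

## 5 Phase transition in the number of categories

We now define the *chain model*, with $\gamma$ from (11) and $\lambda$ from Lemma 3. The size $n_a$ is $n\gamma^a/\sum_{b=1}^R\gamma^b$, rounded up or down. All $\sigma_{ab}$ equal $T_\lambda$, and
$$p_{aa}=\frac{1-3\varepsilon}{\lambda^2n_a},\qquad p_{a,a+1}=\frac{\varepsilon}{\lambda^2\sqrt{n_an_{a+1}}},\qquad p_{ab}=0\ \text{ if }|a-b|>1 .$$
The matrix defining $\rho$ is similar to a tridiagonal matrix with diagonal $1-3\varepsilon$ and off-diagonal $\varepsilon$. So $\rho\le1-\varepsilon$. We assume $n\gamma^{-R}\to\infty$, that is, $n_1\to\infty$. Then (1) holds with $\kappa=1/2$ for large $n$, and all expected degrees are bounded in terms of $K$ and $\varepsilon$.

**Theorem 2.** *Let $K\ge5$, and let $\varepsilon$ be small enough that $\gamma\ge2$. There are constants $R_0$ and $C_0$, depending only on $K$ and $\varepsilon$, such that the chain model with $R\ge R_0$ has the following properties.*

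1. *If $n\gamma^{-R}\to\infty$, a randomized algorithm labels a fraction at least $1/K+\theta/2$ of the nodes correctly, up to a permutation of the communities, in $\exp(C_0n\gamma^{-R})+C_0n$ arithmetic operations. Both guarantees hold with probability tending to 1.*
2. *If $R$ is fixed and $n$ is large, then $\mathcal C_D\ge\theta^4/(5K)$ for some $D\le C_0n\gamma^{-R}$.*

The algorithm guesses the communities in $V_1$ and passes a labeling along the chain, as in spatial coupling [10, 11]. Errors could accumulate over many stages, and a wrong guess must be recognized. We handle both by estimating the quality of the current labeling at each stage.

For a labeling $\tau$ of $V_a$, let $Q(\tau)_{st}$ be the fraction of the nodes of community $s$ in $V_a$ that have label $t$. Call $V_a$ *balanced* if each community has $(1\pm n_a^{-1/4})n_a/K$ nodes in it. This fails with probability $O(n_a^{-1/2})$. Write $s_{\min}$ for the least singular value. In this section constants may depend on $K$ and $\varepsilon$, and $o(1)$ terms are uniform in $a$.

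Let $\eta\le\theta$ be a small constant. *Stage $a$* takes a labeling $\tau$ of $V_a$ and uses a fixed set $I_a\subset V_{a+1}$ of at most $\eta n_{a+1}$ nodes.

- **Test.** From $\tau$ and the edges between $I_a$ and $V_a$, compute the stochastic matrix $\hat Q$ of Lemma 4. Stop if $s_{\min}(\hat Q)<\theta$.
- **Standardize.** Pass each label independently through the channel $\hat Q^{-1}T_{\theta'}$, obtaining $\tau'$.
- **Propagate.** Give each node of $V_{a+1}\setminus I_a$ the $\tau'$-labels of its neighbors in $V_a$ as marks. Run $\ell$ rounds of (12), with non-backtracking messages, on the graph induced by $V_{a+1}\setminus I_a$, and round. Give the nodes of $I_a$ label 1. Call the result $\tau^+$.

The channel in the second step is valid. It equals $J/K+\theta'\hat Q^{-1}(I-J/K)$, whose rows sum to 1 and whose entries are at least $1/K-\theta'/\theta=0$.

By *the past* we mean the communities and edges within $V_1\cup\dots\cup V_a$, together with the coins of earlier stages.

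**Lemma 4.** *For small enough $\eta$ there are $c,C>0$ and a rule for $\hat Q$ such that the following hold for large $n_1$. Condition on a past in which $V_a$ is balanced.*

*(i) For any fixed $\tau$, with probability at least $1-Ce^{-c|I_a|}$ there is a permutation matrix $\Pi$ with $\|\hat Q-\Pi Q(\tau)\|\le\eta$.*

*(ii) Condition also on the communities of $I_a$ and its edges to $V_a$, and fix any $\tau$ that satisfies the inequality in (i) and passes the test. Then $\|\Pi Q(\tau^+)-T_{\vartheta_1}\|\le\theta$ with probability at least $1-C/n_a$.*

*Proof.* (i) For each node of $I_a$, count its neighbors in $V_a$ with each label. These vectors in $\mathbb N^K$ are independent and identically distributed. By Poisson approximation, their law is within $o(1)$ in total variation, uniformly in $\tau$, of
$$\mathcal P_Q=\frac1K\sum_s\bigotimes_t\mathrm{Poisson}\big(d'(T_\lambda Q)_{st}\big),\qquad Q=Q(\tau).$$
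The generating function of $\mathcal P_Q$ is an average of exponentials, one for each row of $T_\lambda Q$. Distinct exponentials are linearly independent, so $\mathcal P_Q$ determines these rows up to order. Since $T_\lambda$ is invertible and commutes with permutations, $\mathcal P_Q$ determines $Q$ up to the order of its rows.

The map $Q\mapsto\mathcal P_Q$ is continuous on the compact set of stochastic matrices. Hence there are $\eta'>0$ and a finite set $\mathcal B\subset\mathbb N^K$ such that
$$\max_{y\in\mathcal B}|\mathcal P_Q(y)-\mathcal P_{Q'}(y)|\le3\eta'\quad\Longrightarrow\quad\min_\Pi\|Q'-\Pi Q\|\le\eta.$$
Fix a finite $\eta'$-net of stochastic matrices for the distance on the left. Let $\hat Q$ be the member whose law is closest, in this distance, to the empirical law of the counts. By Hoeffding's inequality the empirical law is within $\eta'$ of $\mathcal P_Q$ with the stated probability. In that case $\mathcal P_{\hat Q}$ is within $3\eta'$ of $\mathcal P_Q$.

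(ii) Rename the communities so that $\Pi=I$. By Chebyshev's inequality, except with probability $C/n_a$,
$$Q(\tau')=Q(\tau)\hat Q^{-1}T_{\theta'}+O(\eta)=T_{\theta'}+O(\eta).$$
Condition on such a $\tau'$. The pairs (community, marks) of the nodes in $V_{a+1}\setminus I_a$ are independent, and each has a law within $O(\eta)+o(1)$ of its law on the tree of Section 4. Given these pairs, the graph on these nodes is an ordinary SBM with channel $T_\lambda$ and degree parameter $d(1-O(\eta))$.

The depth-$\ell$ tree has bounded expected size. Breadth-first exploration therefore couples the marked neighborhood of a node with this tree, except with probability $O(\eta)+o(1)$. By Lemma 3, the expected fraction of $V_{a+1}$ with community $s$ and output $t$ is $T_{\vartheta_1}(s,t)/K+O(\eta)+o(1)$.

For concentration, attach to each node its community, marks, tie-breaking coin and the uniform variables deciding its edges to lower-numbered nodes. Resampling these data changes outputs only within distance $\ell$ of the node, in the old or the new graph. The sizes of these balls have bounded second moments. By the Efron–Stein inequality each fraction has variance $O(1/n_{a+1})$. Taking $\eta$ small and applying Chebyshev's inequality completes the proof. ∎

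*Proof of Theorem 2, part 1.* Choose a constant $a_0\ge1$ with $c\eta\gamma^{a_0}>2\log K$, and put $R_0=a_0+1$. Take $|I_{a_0}|=\lfloor\eta n_{a_0+1}\rfloor$, and $|I_a|=\lfloor\sqrt{n_{a+1}}\rfloor$ for $a\ne a_0$.

For each of the $K^{n_1}$ labelings of $V_1$, run stages $1,\dots,a_0-1$. Among the resulting labelings of $V_{a_0}$, keep the first that passes the test of stage $a_0$. Run the remaining stages on it alone. Output the final labeling on $V_R$, and random labels elsewhere.

If $s_{\min}(Q(\tau))\ge2\theta$ and the conclusion of Lemma 4(i) holds, then $\tau$ passes the test. The conclusion of Lemma 4(ii) then gives $s_{\min}(Q(\tau^+))\ge\vartheta_1-\theta\ge2\theta$ again. The true labeling of $V_1$ has $Q=I$. So, outside the failure events of the lemma, its run reaches stage $a_0$ and passes the test.

All candidates at stage $a_0$ are determined by the past. Lemma 4(i) therefore holds for all of them at once, except with probability $K^{n_1}Ce^{-c|I_{a_0}|}=o(1)$. So Lemma 4(ii) applies to whichever candidate is kept, and the induction continues to $V_R$. The other failure probabilities sum to $O(\sum_an_a^{-1/2})=o(1)$, because the sizes grow geometrically.

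The final labeling satisfies
$$\frac1K\operatorname{tr}(\Pi Q)\ge\frac1K+\frac{K-1}K\vartheta_1-\theta\ge\frac1K+1.4\,\theta.\tag{13}$$
Since $V_R$ is balanced and $n_R\ge n/2-1$, the claimed accuracy follows.

A stage takes time linear in the number of nodes and edges that it involves. With high probability the total is $K^{n_1}O(n_1)+O(n)$, and $n_1=O(n\gamma^{-R})$. ∎

*Proof of Theorem 2, part 2.* Fix distinct $u,v\in V_R$. For a graph $G$, let $f(G)$ be the average of $\phi(\tau_u,\tau_v)$ over the algorithm's coins, where $\tau$ is the output. A run with no output counts as 0. Then $|f|\le K$.

Let $\mathcal E(G)$ consist of two kinds of edges of $G$:

- those inside $V_1\cup\dots\cup V_{a_0+1}$;
- those with an endpoint within distance $R(\ell+1)$ of $\{u,v\}\cup\bigcup_{a>a_0}I_a$.

The first kind determines all stages up to $a_0$. In a later stage, a label depends only on $\hat Q$ and on the edges and previous labels within distance $\ell+1$. The matrix $\hat Q$ depends only on the edges at $I_a$ and the labels at their other ends. So deleting an edge outside $\mathcal E(G)$ does not change $f(G)$. Also, $\mathcal E(G)$ increases with $G$.

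The multilinear expansion of $f$ is
$$f(G)=\sum_{\alpha\subseteq G}\hat f(\alpha),\qquad\hat f(\alpha)=\sum_{\alpha'\subseteq\alpha}(-1)^{|\alpha\setminus\alpha'|}f(\alpha').$$
If $\alpha\subseteq G$ contains an edge outside $\mathcal E(G)$, the terms of $\hat f(\alpha)$ cancel in pairs. Moreover $|\hat f(\alpha)|\le K2^{|\alpha|}$. So the truncation $f_D$ to degree $D$ satisfies $|f-f_D|\le K3^{|\mathcal E|}\mathbf 1\{|\mathcal E|>D\}$, and
$$E(f-f_D)^2\le K^2e^{-D}\,E(9e)^{|\mathcal E|}.$$

The number of edges of the first kind is dominated by a sum of independent Bernoulli variables with total mean $O(n_1)$, uniformly in $R$. The number of the second kind is dominated by the total size of $O(\sqrt n)$ independent branching processes of bounded depth. Their offspring counts are sums of independent Bernoulli variables with bounded total mean, so by induction on the depth every exponential moment of their sizes is bounded.

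Cauchy–Schwarz now gives $E(9e)^{|\mathcal E|}\le\exp(C_1n_1+O_R(\sqrt n))$, with $C_1$ independent of $R$. For $D=\lceil(C_1+1)n_1\rceil$ we get $E(f-f_D)^2\to0$, uniformly in $u,v$.

Finally,
$$\frac1{n_R^2}\sum_{u,v\in V_R}\phi(k_u,k_v)\phi(\tau_u,\tau_v)=\Big\|\frac1{n_R}\sum_{u\in V_R}\xi_{k_u}\xi_{\tau_u}^T\Big\|_F^2 .$$
This is always nonnegative. By (13), with high probability the matrix on the right has trace at least $K\theta$ after renaming the communities, so its squared norm is at least $K\theta^2$. The terms $u=v$ contribute $o(1)$. Hence $\mathrm{Corr}_D(u,v)$ has average at least $\theta^2/\sqrt K-o(1)$ over pairs in $V_R$. These make up at least $1/4-o(1)$ of all pairs, and Jensen's inequality gives $\mathcal C_D\ge\theta^4/(4K)-o(1)$. ∎

We can now compare the two theorems.

**Corollary.** *Let $K\ge5$, and consider models satisfying (1) with $\kappa=1/2$.*

*(a) Let $D^*$ be the least degree $D$ for which some model with $n$ nodes and $R$ categories has $\mathcal C_D\ge\theta^4/(5K)$. For small $\varepsilon$, fixed $R\ge R_0$ and large $n$,*
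$$C_2^{-1}(\varepsilon/C)^{2R}\,n\ \le\ D^*\ \le\ C_2\,(C\varepsilon)^{2R}\,n,$$
*where $C$ depends only on $K$, and $C_2$ only on $K$ and $\varepsilon$.*

*(b) Fix $\zeta\in(0,1)$ and then a small enough $\varepsilon$. Put $R_*=\log n/(2\log(1/\varepsilon))$. If $R\le(1-\zeta)R_*$, every model has $\mathcal C_D=o(1)$ for $D\le n^{\zeta/2}$. Some model with $R\le(1+\zeta)R_*$ and bounded expected degrees admits detection in $O(n)$ operations.*

*Proof.* Part (a) is Theorem 1 together with Theorem 2, part 2, since $\gamma=\Theta_K(\varepsilon^{-2})$.

In (b), for small $\varepsilon$ we have $(C/\varepsilon)^R\le n^{1/2-3\zeta/8}$, so Theorem 1 gives $\mathcal C_D=O(n^{-\zeta/8})$. For the last claim, apply Theorem 2, part 1, with the least $R$ such that $n\gamma^{-R}\le\sqrt{\log n}$. This $R$ is at most $1+\log n/\log\gamma$, and $\log\gamma=2\log(1/\varepsilon)-O_K(1)$. ∎

## 6 Conclusion

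For five or more communities and a small gap $\varepsilon$, the best use of an independent attribute divides the degree needed for detection by $\Theta(\varepsilon^{-2})$ per category. With about $\log n/(2\log(1/\varepsilon))$ categories, which $\log_2\log n$ binary attributes can encode, there are models in which the threshold of [1] is crossed in linear time.

The lower bound concerns polynomials and is only evidence about general algorithms. The matching bound on the degree is proved for fixed $R$, while for growing $R$ we bound the running time. In the latter case the small categories have edge probabilities larger than $O(1/n)$, although all expected degrees stay bounded. The second claim of Theorem 1 shows that without this feature no number of categories helps polynomials of degree $o(n)$. It remains open to find the best constant in front of $\varepsilon^{-2}$, and to remove the assumption $\kappa>0$.
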